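# Where the AND-mask stops: explanations that are hard to reach

Claude

*Autonomous unpublished manuscript*

## Abstract

The AND-mask updates a parameter only when its gradient has the same sign in enough environments. Its masked gradient is known to become small, but that does not say what is learned. We determine this for Gaussian linear regression with a mechanism shared by all environments. For isotropic inputs, the AND-mask asymptotically computes the **square-root Lasso**, with an explicit penalty that does not vanish as environments are added. For general well-conditioned inputs we find the sharp threshold for recovering the mechanism. With $n$ isotropic features and $d$ environments that must all agree, *each* environment needs $(2+o(1))\,n\log d$ examples, although $n$ examples from any one of them identify the mechanism. When $n_S$ shortcuts are added and each environment has $N$ examples, the mask learns a dense mechanism only in a window, $\log_2 n_S\lesssim d\lesssim e^{N/2n}$.

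## 1 Introduction

Take the noiseless target $y=x_1+\dots+x_k$ with independent standard normal inputs. Treat every example as an environment, and train a linear model from zero with the full-batch AND-mask of Parascandolo et al. (2021), at threshold $\tau=0.2$. For $k=10$, a large enough dataset yields the target exactly. For $k=11$, on a large enough dataset no parameter ever moves. Neither dataset contains a shortcut or a wrong label. *If all environments share one explanation, which part of it does the AND-mask learn?*

We show that it learns the part that survives an $\ell_1$ penalty. A coordinate stays unmasked as long as its feature is sufficiently correlated with the residual. The required correlation $\lambda$ depends on the voting rule and on the size of one environment, and it plays the role of the penalty in the square-root Lasso.

The hard case is unanimity in high dimension. There a single environment decides each entry of the mask, and the same data are reused forever. Even if the mask is accurately predicted at each instant, different coordinates could slip through at different times. We rule this out with a potential function that bounds the entire remaining path by the current masked gradient.

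## 2 Explanations that are hard to reach

There are $d$ environments, each with $N$ independent examples
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle\theta^*,x\rangle+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),$$
where $x\in\mathbb R^n$ and $\xi$ are independent. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$, for fixed $\kappa$. Let $\mathcal L_e$ be half the mean squared error in environment $e$, with gradient $g_e$ and Hessian $H_e$. The pooled loss is $\mathcal L=\frac1d\sum_e\mathcal L_e$, with gradient $\bar g$. We write
$$u=\theta-\theta^*,\qquad \gamma=\Sigma u,\qquad \rho(\theta)=(u^\top\Sigma u+\sigma^2)^{1/2}.$$
Thus $\gamma$ is the population gradient and $\rho^2$ is the test error.

**The algorithm.** AND-masked gradient descent (GD) is
$$\theta^{k+1}=\theta^k-\eta\,m\odot\bar g,\qquad m_j=\mathbb 1\Big[\tau d\le\Big|\sum_e\operatorname{sign}g_{e,j}\Big|\Big].$$
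For $\tau=1$ we also use continuous time. Put $q_j^-=\min_e g_{e,j}$ and $q_j^+=\max_e g_{e,j}$. An *AND-flow* is a locally absolutely continuous curve $\theta(s)$ such that, for almost every $s$,
$$\dot\theta_j=-D_j\bar g_j,\qquad D_j\in[0,1],\qquad D_j=\begin{cases}1&\text{if }0\notin[q_j^-,q_j^+],\\0&\text{if }0\in(q_j^-,q_j^+).\end{cases}$$
This differential inclusion has a closed graph, compact convex values and linear growth. Hence solutions exist from every point, and they include all limits of AND-masked GD as $\eta\to0$ on bounded time intervals (Filippov, 1988). Our results hold for every solution.

**Two regimes.** Each regime comes with its own penalty $\lambda$.

- **(U) Unanimity.** Here $\tau=1$, $n,d\to\infty$, and $\lambda=\sqrt{2\log d/N}$. We assume $n\lambda^2\le K$ for an arbitrary constant $K$. No relation between $n$ and $d$ is required.
- **(P) Partial agreement.** Here $\tau\in(0,1)$ is fixed, $d/n\to\infty$, and $N\ge1$ is arbitrary. The penalty solves $\Pr(|\omega_1|\le\lambda)=\tau$, where $\omega$ is uniform on the unit sphere of $\mathbb R^{N+1}$.

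In (P), $\lambda=\sin(\pi\tau/2)$ for $N=1$, and $\lambda\sim\Phi^{-1}(\frac{1+\tau}2)/\sqrt N$ for large $N$. Throughout, "w.h.p." means with probability tending to one, and $\delta\to0$ is a suitable deterministic sequence.

### 2.1 The AND-mask as a square-root Lasso

Let $\Sigma=I$ and $b_j=|\theta_j^*|$, and rescale so that $\rho(0)=1$. The function
$$f_\lambda(r)=\Big(\sigma^2+\sum_j\min(b_j,\lambda r)^2\Big)^{1/2}$$
is continuous, nondecreasing and at most $1$. It therefore has a largest fixed point $r_\lambda\in[0,1]$, and $f_\lambda(r)<r$ for $r>r_\lambda$. Define
$$\theta^\lambda_j=\operatorname{sign}(\theta_j^*)\,(b_j-\lambda r_\lambda)_+ .$$
Then $\rho(\theta^\lambda)=r_\lambda$, and $\theta^\lambda$ has at most $1/\lambda^2$ nonzero entries. The subgradient condition shows that it solves the population square-root Lasso:
$$\theta^\lambda\in\arg\min_\theta\ \rho(\theta)+\lambda\|\theta\|_1 .$$

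In regime (U) we ask that the support stay a little below its largest possible size. For some fixed $c\in(0,1)$,
$$\lambda^2\,\#\{j:b_j>(1-c)\lambda r_\lambda\}\le1-c.\tag{1}$$
If $\sigma>0$, the fixed-point equation gives (1) with $c=\sigma^2/3$ for every $\theta^*$.

**Theorem 1.** Let $\Sigma=I$ and initialize at zero. W.h.p. the following hold, uniformly in $(\theta^*,\sigma)$.

- **(U)** Under (1), every AND-flow satisfies $\limsup_{s\to\infty}\|\theta(s)-\theta^\lambda\|=o(1)$. If $r_\lambda$ is bounded away from zero, the flow converges to a point where the mask vanishes.
- **(P)** For $0<\eta\le1/4$, AND-masked GD converges. Each coordinate of its limit lies between the corresponding coordinates of $\theta^{\lambda_+}$ and $\theta^{\lambda_-}$, where $\lambda_+=(1+\delta)\lambda$ and $\lambda_-=(1-\delta)(1-2\eta)\lambda$.

The proof is in Appendix A.4.

### 2.2 When is the mechanism recovered?

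For correlated inputs, the relevant dimension is
$$\Gamma=\max_{v\in\{\pm1\}^n}v^\top\Sigma^{-1}v\ \in[n,\kappa n].$$

**Theorem 2.** Let $\sigma=0$ and fix $\varepsilon\in(0,1)$. In both regimes, w.h.p.:

1. If $\lambda^2\Gamma\le1-\varepsilon$, AND-masked GD with $0<\eta\le1/(2\kappa)$ converges linearly to $\theta^*$ from every initialization.
2. If $\lambda^2\Gamma\ge1+\varepsilon$, the mask vanishes at some $\theta\ne\theta^*$. Moreover, on a nonempty open cone of initial errors $u$, training retains a fraction $1-o(1)$ of the test error forever. Training means any AND-flow in (U), and AND-masked GD in (P).

The proof is in Appendix A.5. Under unanimity, the threshold is $N=2\Gamma\log d$ examples per environment.

### 2.3 From a small masked gradient to a stop

Proposition 1 of Parascandolo et al. guarantees a visit to a point with small masked gradient. The following lemma says when training stays near such a point. It holds for arbitrary $C^2$ losses and $\tau=1$. Call $j$ *live* if $0\notin(q_j^-,q_j^+)$, and let $A(\theta)$ be the set of live coordinates.

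**Lemma 1.** Let $\mu>0$. Suppose that
$$\sum_j\min_e\ v_j\,[H_e(\theta)v]_j\ \ge\ \mu\|v\|^2\tag{2}$$
whenever $\|\theta-\theta^0\|\le R$ and $v$ is supported on $A(\theta)$. Let $G$ be the norm of $m\odot\bar g$ at $\theta^0$. If $G<\mu R$, every AND-flow from $\theta^0$ has total length at most $G/\mu$ and converges to a point where the mask vanishes.

The proof is in Appendix A.1.

## 3 Consequences

### 3.1 Consistent minimizers can be missed

Let $\sigma=0$ in regime (U). Lemma 2 below gives $|2\mathcal L_e-\rho^2|\le\delta\rho^2$ for all $e$. Hence the inconsistency score of Parascandolo et al. satisfies
$$\mathcal I^\epsilon(\theta^*)=\max_{e,e'}\ \max_{\mathcal L_e(\theta)\le\epsilon}|\mathcal L_{e'}(\theta)-\mathcal L_e(\theta)|\le\frac{2\delta\epsilon}{1-\delta}=o(\epsilon).$$
So $\theta^*$ is asymptotically perfectly consistent, and GD on any single environment finds it. Below the threshold of Theorem 2, the AND-mask can still miss it. This is caused by off-diagonal Hessian entries: if all $H_e$ were positive diagonal matrices, the gradient signs would always agree.

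### 3.2 Every example as its own environment

For $N=1$ the penalty is $\sin(\pi\tau/2)$, however large the dataset. At $\tau=0.2$ we have $1/\lambda^2\approx10.47$, which explains the opening example. For $k=10$, Theorem 1 gives exact recovery, because $r_{\lambda_+}=r_{\lambda_-}=0$. For $k=11$, every correlation is at most $1/\sqrt{11}<\lambda$, so the mask is zero at initialization by Lemma 4.

### 3.3 A linear version of the synthetic memorization dataset

Work in regime (U), with $\Sigma=I$, $\sigma=0$ and all $b_j=n^{-1/2}$. Following the synthetic dataset of Parascandolo et al., append to each example of environment $e$ the shortcut $y\psi_e$. The vectors $\psi_e\sim\mathcal N(0,I_{n_S})$ are independent of each other and of the data. At test time the shortcuts are independent standard normal noise. With shortcut weights $\phi$, the test error is $\|\theta-\theta^*\|^2+\|\phi\|^2$.

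**Proposition 1.** Fix $\varepsilon\in(0,1)$. Run an AND-flow from $(\theta,\phi)=0$, and halt if the pooled loss reaches $\varepsilon^2/2$. W.h.p.:

1. *Too few environments.* If $d\le(1-\varepsilon)\log_2n_S$, it halts with test error at least $1-o(1)$.
2. *The window.* If $(1+\varepsilon)\log_2n_S\le d\le e^{(1-\varepsilon)N/2n}$, it halts with $\phi=0$ and test error $\varepsilon^2+o(1)$.
3. *Too many environments.* If $d\ge(1+\varepsilon)\log_2n_S$ and $d\ge e^{(1+\varepsilon)N/2n}$, it never halts, and the test error is $1+o(1)$ at all times.

The proof is in Appendix B. In the first case, shortcuts that agree by chance fit the data. In the third, chance disagreements block the mechanism.

## 4 Related work

*Sign-agreement masks.* Parascandolo et al. (2021) bound the masked gradient along GD and for independent random gradients. Shahtalebi et al. (2021) identify "dead zones" by counting orthants and by experiments, and observe that momentum helps. Aubin et al. (2021) test the mask empirically on linear problems. Tenison et al. (2023) prove convergence for federated masking, assuming that the mask is independent of the gradients and keeps each coordinate with positive probability. We analyze the actual data-dependent mask. To our knowledge, its limit and recovery threshold in regression have not been identified before.

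*Thresholded gradients and sparsity.* The square-root Lasso is due to Belloni et al. (2011), and its fixed-point form is the scaled Lasso of Sun and Zhang (2012). Links between the Lasso and updating only large gradient coordinates go back to Efron et al. (2004) and Friedman and Popescu (2004). Mahsereci et al. (2017) stop training using gradient signal-to-noise ratios. Pillaud-Vivien et al. (2022) obtain an implicit Lasso from label noise under a quadratic parametrization. Here the penalty comes from sign votes alone.

*Number of environments.* Rosenfeld et al. (2021) and Chen et al. (2022) study how many environments other invariance methods need. Proposition 1 shows that the AND-mask also has a largest usable number.

*Tools.* For $N=1$, the vote probability in Lemma 4 is Sheppard's arcsine formula. Conditions that mix rows from several matrices, as (2) does, appear in complementarity theory (Sznajder and Gowda, 1995). The potential used for Lemma 1 has the form of the regularized gap function of Fukushima (1992).

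## 5 Conclusions

In this model, sign agreement selects for sparsity as well as for invariance. A shared explanation is missed when it is spread over too many parameters, and under unanimity additional environments make this worse.

Our results concern Gaussian linear models trained on full batches, without momentum or weight decay. Under unanimity they are asymptotic in $\log d$, and the endpoint is identified in continuous time. The exact threshold for fixed $d$ and the endpoint for correlated inputs remain open.

## A Appendix to Section 2

Constants $C$ depend only on $K,\kappa,\tau,c,\varepsilon$. Maxima and absolute values of vectors are taken coordinatewise. Besides Gaussian concentration and the bounded differences inequality, we use two facts from Vershynin (2018, Theorems 4.6.1 and 8.3.23).

- **(F1)** Let $S$ be the second-moment matrix of $M$ independent standard normal vectors in $\mathbb R^p$, and let $p+t\le M$. Then $\|S-I\|\le C\sqrt{(p+t)/M}$ with probability at least $1-2e^{-t}$.
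- **(F2)** For $M$ i.i.d. samples and a class of sets of VC dimension $p$, the expected largest deviation between frequencies and probabilities is at most $C\sqrt{p/M}$.

Let $z=(\Sigma^{-1/2}x,\xi)$, and let $S_e$ be the average of $zz^\top$ in environment $e$. Put $B=[\Sigma^{1/2},0]$, whose rows are unit vectors, and $w=(\Sigma^{1/2}u,-\sigma)$. Then
$$\rho=\|w\|,\qquad \mathcal L_e=\tfrac12w^\top S_ew,\qquad g_e=\gamma+W_ew,\qquad H_e=\Sigma+W_eB^\top,$$
where $W_e=B(S_e-I)$.

### A.1 Proof of Lemma 1

Let $a_j$ be the point of $[q_j^-,q_j^+]$ closest to zero. It is locally Lipschitz in $\theta$. It is nonzero exactly when $m_j=1$, and in that case $a_j/\bar g_j\in(0,1]$. Define
$$V=\sum_jV_j,\qquad V_j=a_j\bar g_j-\tfrac12a_j^2\ \ge0 .$$
With $v=\dot\theta$, which is supported on $A(\theta)$, we have
$$2V\le\|m\odot\bar g\|^2\le\|v\|^2.\tag{3}$$

We claim that $\dot V_j\le-\min_e v_j[H_ev]_j$ at almost every time.

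*If $a_j\neq0$,* then $v_j=-\bar g_j$, and $\dot a_j=[H_ev]_j$ for an environment $e$ attaining $a_j$. Therefore
$$\dot V_j=(\bar g_j-a_j)\dot a_j+a_j\dot{\bar g}_j=-v_jh_j,$$
where $h_j$ is a convex combination of the numbers $[H_ev]_j$. This gives the claim.

*If $a_j=0$,* then $V_j$ is at its minimum, so $\dot V_j=0$. The claim is immediate when $v_j=0$. Otherwise $j$ is live, so zero is an endpoint of $[q_j^-,q_j^+]$, and $g_{e,j}=0$ for some $e$. An absolutely continuous function has derivative zero almost everywhere on its zero set. Thus $[H_ev]_j=0$, which again gives the claim.

By (2), $\dot V\le-\mu\|v\|^2$ inside the ball. While $V>0$, (3) yields $\frac{d}{ds}\sqrt{2V}\le-\mu\|v\|$. Once $V=0$, it remains zero and $v=0$. The path therefore has length at most $G/\mu<R$, so it never leaves the ball and it converges. Since $\|a\|\le\|v\|$ is integrable and $a$ is continuous, $a=0$ at the limit. ∎

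### A.2 The mask under unanimity

**Lemma 2.** In regime (U), w.h.p., $\max_e\|S_e-I\|\le\delta$ and
$$\big\|\max_eW_ew-\lambda\|w\|\mathbf 1\big\|\le\delta\|w\|\qquad\text{for all }w\in\mathbb R^{n+1}.$$

*Proof.* The assumptions imply $n+\log d=o(N)$. The first claim follows from (F1) and a union bound.

Fix $t\in(0,1/2)$ and a unit vector $w$. Splitting each $z$ along $w$ and its orthogonal complement gives, jointly in $e$,
$$W_ew\ \overset{\text{law}}=\ \alpha_e\frac{B\zeta_e}{\sqrt N}+\Big(\alpha_e^2-1-\alpha_e\frac{\langle w,\zeta_e\rangle}{\sqrt N}\Big)Bw.\tag{4}$$
Here $\alpha_e\ge0$, $N\alpha_e^2\sim\chi^2_N$ and $\zeta_e\sim\mathcal N(0,I_{n+1})$, all independent.

Let $F_\pm=\|\max_e(\pm B\zeta_e)/\sqrt N-\lambda\mathbf 1\|$. The maximum of $d$ independent standard normals is within $O(1)$ of $\sqrt{2\log d}$ in $L^2$. Hence $\mathbb EF_\pm^2\le Cn/N\to0$. Also, $F_\pm$ is a $\sqrt{\kappa/N}$-Lipschitz function of $(\zeta_e)_e$. So for large $N$, outside an event of probability $Cd\,e^{-t^2N/C}$,
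$$F_\pm\le t,\qquad \max_e|\alpha_e-1|\le t,\qquad \max_e|\langle w,\zeta_e\rangle|\le t\sqrt N.$$
These imply $\|\max_e|B\zeta_e|\|/\sqrt N\le\sqrt K+2t$. By (4), they then imply $\|\max_eW_ew-\lambda\mathbf 1\|\le Ct$.

Since $n+\log d=o(N)$, this bound holds w.h.p. on a symmetric $t$-net of the sphere with at most $2(3/t)^{n+1}$ points. On the net, the seminorm $p(w)=\|\max_e|W_ew|\|$ is at most $C$. On the sphere it is therefore at most $C/(1-t)\le2C$. Because
$$\|\max_eW_ew-\max_eW_ew'\|\le p(w-w'),$$
the bound $Ct$ extends to the sphere. Let $t\to0$ slowly. ∎

In regime (U) we now work on the event of Lemma 2. Define
$$E_j(\theta)=|q_j^+-\gamma_j-\lambda\rho|+|q_j^--\gamma_j+\lambda\rho|.$$
Applying the lemma to $\pm w$ gives $\|E\|\le2\delta\rho$. For every set $A$ of coordinates it also gives
$$\big\|(\max_e|W_ew|)_A\big\|\le(\lambda\sqrt{|A|}+2\delta)\|w\|.\tag{5}$$
Taking all coordinates in (5) shows that the map $\theta\mapsto E(\theta)$ is $C$-Lipschitz.

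**Lemma 3.** Suppose $\rho(\theta')=r>0$, and $|\gamma_j(\theta')|\le(1-c)\lambda r$ for all $j$ outside a set $J$. Let $\beta\le c/(2\sqrt\kappa)$. On the ball $\|\theta-\theta'\|\le\beta r$ we have
$$\lambda\sqrt{|A(\theta)\setminus J|}\le C(\beta+\delta),$$
and (2) holds with $\mu=1/\kappa-\lambda\sqrt{\kappa|J|}-C(\beta+\delta)$.

*Proof.* On the ball, $(1-c/2)r\le\rho\le2r$. A live coordinate satisfies $|\gamma_j|\ge\lambda\rho-E_j$. Thus every live $j\notin J$ has
$$c\lambda r/2\le|[\Sigma(\theta-\theta')]_j|+E_j.$$
Taking Euclidean norms over these $j$ proves the first claim. By (5) with $w=B^\top v$, the left side of (2) is at least
$$\big(1/\kappa-\sqrt\kappa\,(\lambda\sqrt{|A(\theta)|}+2\delta)\big)\|v\|^2.$$
This proves the second claim. ∎

### A.3 The mask under partial agreement

**Lemma 4.** In regime (P), w.h.p., $\|\frac1d\sum_eS_e-I\|\le\delta\lambda$. Moreover, for all $w\ne0$ and all $j$:

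- $|\bar g_j-\gamma_j|\le\delta\lambda\rho$;
- $m_j=1$ if $|\gamma_j|\ge(1+\delta)\lambda\rho$;
- $m_j=0$ if $|\gamma_j|\le(1-\delta)\lambda\rho$.

*Proof.* The correlation between $x_j$ and the residual is $\varrho=\gamma_j/\rho$. Hence $Ng_{e,j}/\rho$ has the law of $\varrho\chi^2+\sqrt{1-\varrho^2}\,\chi\zeta$, with independent $\chi^2\sim\chi_N^2$ and $\zeta\sim\mathcal N(0,1)$. This is positive exactly when $-\zeta/\sqrt{\zeta^2+\chi^2}<\varrho$. Therefore
$$\mathbb E\operatorname{sign}g_{e,j}=\operatorname{sign}(\varrho)F_N(|\varrho|),$$
where $F_N$ is the distribution function of $|\omega_1|$.

For fixed $j$, the sign of $g_{e,j}$ is determined by the halfspace with normal $w$, applied to row $j$ of $BS_e$. These halfspaces have VC dimension $n+1$. By (F2) and bounded differences, all average signs are within $C\sqrt{n/d}+t$ of their means, outside an event of probability $ne^{-dt^2/2}$. So the largest deviation tends to zero in probability.

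For fixed $t\in(0,1)$, the gaps $F_N((1+t)\lambda)-\tau$ and $\tau-F_N((1-t)\lambda)$ are positive. They have positive limits as $N\to\infty$, because $\sqrt N\omega_1$ converges to a standard normal. They are thus bounded below uniformly in $N$. Letting $t\to0$ slowly proves the claims about $m_j$.

The same convergence gives $\lambda\ge1/(C\sqrt N)$. The remaining claims follow from (F1) with $M=Nd$. ∎

### A.4 Proof of Theorem 1

Here $\gamma=u$, and we take $\kappa=1$. Flip coordinates so that initially $u_j=b_j$. At $\theta^\lambda$ the error is then $u_j=\min(b_j,\lambda r_\lambda)$.

**Regime (P).** By Lemma 4, an updated coordinate has $|u_j|>(1-\delta)\lambda\rho$ and is multiplied by a factor in $[1-2\eta,1-\eta/2]$. So each $u_j$ decreases to a limit $u_j^\infty\ge0$. Let $\rho_\infty$ be the limit of $\rho$.

If $u_j^\infty>\lambda_+\rho_\infty$, coordinate $j$ would eventually be updated at every step and would tend to zero, a contradiction. Thus $u_j^\infty\le\min(b_j,\lambda_+\rho_\infty)$. This gives $\rho_\infty\le f_{\lambda_+}(\rho_\infty)$, hence $\rho_\infty\le r_{\lambda_+}$ and $u_j^\infty\le\min(b_j,\lambda_+r_{\lambda_+})$.

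Conversely, the inequalities $u_j\ge\min(b_j,\lambda_-r_{\lambda_-})$ hold initially. Whenever they hold, $\rho\ge r_{\lambda_-}$, so an updated coordinate ends at or above $\lambda_-r_{\lambda_-}$. By induction they always hold.

**Regime (U).** Write $\nu=\delta^{1/4}$ and $f=f_\lambda$.

*Step 1: the errors are small along the path.* We have $\dot{\mathcal L}\le-\|\dot\theta\|^2$ and $|2\mathcal L-\rho^2|\le\delta\rho^2$. Consequently,
$$\int_0^\infty\|\dot\theta\|^2\,ds<1,\qquad \rho(s')\le\rho(s)+C\delta\quad\text{for }s\le s'.\tag{6}$$
By (3), there is a time $T\le1/\delta$ at which $\|a\|\le\|m\odot\bar g\|\le\sqrt\delta$. By Cauchy–Schwarz, the path up to $T$ has length at most $\delta^{-1/2}$. Set $E_j^*=\max_{s\le T}E_j(\theta(s))$. Since $E$ is Lipschitz and $\|E\|\le C\delta$ along the path,
$$\|E^*\|^2\le\|E(\theta(0))\|^2+2\int_0^T\|E\|\,\|\dot E\|\,ds\le C\nu^2.$$

*Step 2: each coordinate is clipped.* Let $r(s)=\min_{[0,s]}\rho$. Coordinate $j$ can decrease only if $q_j^-\ge0$, which forces $u_j\ge\lambda\rho-E_j$. It can increase only if $q_j^+\le0$, which forces $u_j\le E_j$. Hence, for $s\le T$,
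$$\min(b_j,\lambda r(s))-E_j^*\le u_j(s)\le b_j+E_j^*.\tag{7}$$
In particular,
$$\rho(s)\ge f(r(s))-C\nu.\tag{8}$$
At time $T$ we also have $u_j\le\lambda\rho+E_j^*+|a_j|$, because $q_j^-\le|a_j|$. Combining this with (7), $\rho(T)\le r(T)+C\delta$ and $\lambda\sqrt n\le\sqrt K$ gives
$$\|u(T)-\min(b,\lambda r(T))\|\le C\nu.\tag{9}$$

*Step 3: the clipping level is $\lambda r_\lambda$.* Let $J$ be the set counted in (1). On $[(1-c)r_\lambda,\infty)$, the function $f$ is Lipschitz with constant $\lambda\sqrt{|J|}\le1-c/2$.

If $r(T)\ge r_\lambda$, then (9) gives $r(T)\le f(r(T))+C\nu$. The Lipschitz bound then gives $r(T)-r_\lambda\le C\nu$.

If $r(T)<r_\lambda$, put $r'=\max(r(T),(1-c)r_\lambda)$. At the first time $\rho$ equals $r'$, (8) gives $r'\ge f(r')-C\nu$, and so $r_\lambda-r'\le C\nu$. Also $r_\lambda-r'\ge c\,(r_\lambda-r(T))$.

In both cases $|r(T)-r_\lambda|\le C\nu$. By (9), $\|\theta(T)-\theta^\lambda\|\le C\nu$.

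*Step 4: the flow stays there.* If $r_\lambda<\sqrt\nu$, then (6) keeps $\rho\le C\sqrt\nu$ after time $T$. Hence $\|\theta(s)-\theta^\lambda\|\le C\sqrt\nu$ for $s\ge T$.

Otherwise, apply Lemma 3 at $\theta'=\theta^\lambda$ with a small constant $\beta$. It gives (2) with $\mu=c/4$ on the ball of radius $\beta\sqrt\nu$ around $\theta^\lambda$. For small $\delta$, Lemma 1 then applies at $\theta(T)$ with $R=\beta\sqrt\nu/2$. The remaining path has length at most $4\sqrt\delta/c$, and it converges to a point where the mask vanishes. ∎

**Remark 1.** Inequality (7) and Steps 3–4 also show that, at all times, $u(s)$ is within $o(1)$ of the box $\prod_j[\min(b_j,\lambda r_\lambda),\,b_j]$.

### A.5 Proof of Theorem 2

*Recovery.* Let $Q$ be the cube centered at zero with half-width $(1+\delta)\lambda\rho$. In (U),
$$|m_j\bar g_j|\ge|a_j|\ge(|\gamma_j|-\lambda\rho)_+-E_j.$$
In (P), Lemma 4 gives $|m_j\bar g_j|\ge(|\gamma_j|-(1+\delta)\lambda\rho)_+$. In both regimes, therefore,
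$$\|m\odot\bar g\|\ge\operatorname{dist}(\gamma,Q)-2\delta\rho.$$

Consider the norm $\|v\|_*=(v^\top\Sigma^{-1}v)^{1/2}\le\sqrt\kappa\|v\|$. Since $\sigma=0$, we have $\|\gamma\|_*=\rho$. The maximum of this norm on $Q$ is attained at a vertex and equals $(1+\delta)\lambda\sqrt\Gamma\rho$. If $\lambda^2\Gamma\le1-\varepsilon$, it follows that $\|m\odot\bar g\|\ge\rho/C$ for small $\delta$.

Finally, $\rho^2/4\le\mathcal L\le\rho^2$ and $\nabla^2\mathcal L\preceq2\kappa I$. So
$$\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\tfrac\eta2\|m\odot\bar g\|^2\le(1-\eta/C)\,\mathcal L(\theta^k).$$

*Failure.* Let $v$ attain $\Gamma$, and put $\theta'=\theta^*+\Sigma^{-1}v/\sqrt\Gamma$. Then $\rho(\theta')=1$, and $|\gamma_j(\theta')|=\Gamma^{-1/2}\le\lambda/\sqrt{1+\varepsilon}$ for every $j$.

In (P), Lemma 4 shows that the mask vanishes on a neighborhood of $\theta'$.

In (U), apply Lemma 3 with $J=\emptyset$ and $c=1-(1+\varepsilon)^{-1/2}$. It gives (2) with $\mu=1/(2\kappa)$ on a ball of constant radius. For $\|\theta^0-\theta'\|<\delta$, the same lemma with $\beta=\delta$ gives $\lambda\sqrt{|A(\theta^0)|}\le C\delta$. Since $\|\bar g(\theta^0)-\gamma(\theta')\|\le C\delta$, at $\theta^0$ we have
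$$\|m\odot\bar g\|\le\lambda\sqrt{|A(\theta^0)|}+C\delta\le C\delta .$$
By Lemma 1, the flow travels at most $C\delta$ and converges to a point where the mask vanishes.

In both regimes the dynamics are positively homogeneous in $u$, which turns the neighborhood into a cone. ∎

## B Appendix to Section 3

### B.1 Proof of Proposition 1

Put $c_e=\langle\phi,\psi_e\rangle$. The residual in environment $e$ is $\langle\theta-(1-c_e)\theta^*,x\rangle$. Therefore
$$\nabla_\phi\mathcal L_e=-p_e\psi_e,\qquad p_e=\theta^{*\top}H_e\big((1-c_e)\theta^*-\theta\big),$$
where $H_e$ is the Hessian in $\theta$ and $\|H_e-I\|\le\delta$. Let $Z$ be the set of shortcut coordinates on which all $\psi_e$ have the same sign. Its size is $M\sim\mathrm{Bin}(n_S,2^{1-d})$. As long as all $p_e>0$, shortcuts in $Z$ are unmasked and the others are frozen.

*Cases 2 and 3.* Here $\mathbb EM\to0$, so $Z=\emptyset$ w.h.p. Until some $p_e$ vanishes, $\phi=0$ and $\theta$ follows an AND-flow of the model without shortcuts. Remark 1 gives
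$$p_e=\langle\theta^*,\theta^*-\theta\rangle+o(1)\ge\rho^2-o(1).$$
Before halting, $\rho^2\ge\varepsilon^2-o(1)$. So no $p_e$ vanishes before halting.

In case 2, $n\lambda^2\le1-\varepsilon$. Thus (1) holds and $\theta^\lambda=\theta^*$. By Theorem 1 the flow halts, and at that time $\rho^2=\varepsilon^2+o(1)$.

In case 3, $n\lambda^2\ge1+\varepsilon$. Thus $r_\lambda=1$, and (1) holds with $c=1-(1+\varepsilon)^{-1/2}$. The box of Remark 1 is a single point, so $\|\theta(s)\|=o(1)$ at all times.

*Case 1.* Here $M\ge2^{\varepsilon d}$ w.h.p. Given $Z$, the $|\psi_{e,j}|$ are independent half-normal variables. Since $d^2/M\to0$, Chebyshev's inequality gives, uniformly in $e,e'$,
$$G_{ee'}:=\frac1M\sum_{j\in Z}\psi_{e,j}\psi_{e',j}=\frac2\pi+\Big(1-\frac2\pi\Big)\mathbb 1[e=e']+o(1).$$

Follow the flow without halting up to time $s_1=\frac{\pi}{2M}\log\frac2\varepsilon$, or until one of the conditions $\|\theta\|<1$, $|c_e|<2$, $p_e>0$ first fails. On this interval $\|\dot\theta\|=O(1)$, so $\|\theta\|=o(1)$ and $p_e=1-c_e+o(1)$. Writing $\bar c$ for the average of the $c_e$,
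$$\dot c_e=\frac Md\sum_{e'}G_{ee'}p_{e'}=\frac{2M}\pi\big(1-\bar c+o(1)\big).$$
Hence $c_e(s)=1-e^{-2Ms/\pi}+o(1)$ uniformly, and none of the three conditions fails by time $s_1$. At that time the loss is $\varepsilon^2/8+o(1)$. The run therefore halts earlier, with $\|\theta\|=o(1)$ and test error at least $1-o(1)$. ∎
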